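# SHARP QUANTITATIVE STABILITY FOR WEAK MINTY SOLUTIONS OF STRONGLY QUASICONVEX EQUILIBRIUM PROBLEMS WITHOUT UPPER-SIGN PROPERTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Mansour, Elakri and Laghdir [1] proved a Hölder estimate between the weak $\mu$-Minty solutions of a perturbed equilibrium problem and the weak $\bar\mu$-Minty solutions of a reference problem. Their reference bifunction vanishes on the diagonal, is $\alpha$-strongly quasiconvex in its second argument and has an upper-sign property, and they require $\mu<\alpha/4$. Under their Hölder condition on the perturbation, and for nonempty solution sets, we remove the upper-sign property and prove the estimate whenever
$$\big(2\min\{\mu,\bar\mu\}-\alpha\big)\max\{\mu,\bar\mu\}^2<\alpha^3 .$$
For every other pair $(\mu,\bar\mu)$, the estimate fails for some problem on an interval. We also determine the best constant valid over the whole class. The method applies to perturbed constraints, under an additional Hölder condition on the bifunction, and to strongly quasiconvex programming.

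*2010 Mathematics Subject Classification.* 49J40, 49K40, 90C26, 90C31.

*Key words and phrases.* Parametric equilibrium problems, weak Minty solutions, strong quasiconvexity, quantitative stability, best constants.

## 1. Introduction

The data of an equilibrium problem are seldom known exactly. It is therefore important to know which assumptions keep the solutions in place under a perturbation, and how far the solutions can move.

Let $X$ and $M$ be normed spaces, let $K\subset X$ be convex, and let $\{f_p\}_{p\in M}$ be a family of real bifunctions on $K\times K$. The parametric equilibrium problem is to find $x\in K$ such that
$$EP(f_p,K)\qquad f_p(x,y)\ge0,\quad\forall y\in K. \tag{1.1}$$
For $\mu\ge0$, its weak Minty version (see [6]) is to find $x\in K$ such that
$$\mu\text{-}MEP(f_p,K)\qquad f_p(y,x)\le\mu\|y-x\|^2,\quad\forall y\in K. \tag{1.2}$$
Write $M_p^\mu$ for the solution set of (1.2). Given a reference parameter $\bar p$ and a perturbation satisfying $|f_p(x,y)-f_{\bar p}(x,y)|\le\theta\|p-\bar p\|^\gamma\|x-y\|^\delta$ with $0\le\delta<2$, we look for an estimate
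$$haus(M_p^\mu,M_{\bar p}^{\bar\mu})\le\Big(\frac{\theta\|p-\bar p\|^\gamma}{c}\Big)^{\frac1{2-\delta}}. \tag{1.3}$$

Hölder estimates for (1.1) were first based on strong monotonicity and its variants, see [2, 4]. Strong convexity was used for primal and dual problems in [3], and strong quasiconvexity for vector problems in [12]. Bigi and Passacantando [5] studied regularized Minty problems and uniqueness under parametric convexity and monotonicity conditions.

The closest result to ours is the main theorem of Ait Mansour, Elakri and Laghdir [1, Theorem 4.6]. It assumes that $f_{\bar p}$ vanishes on the diagonal, is $\alpha$-strongly quasiconvex in its second argument and has the $\bar\mu$-upper sign property. For nonempty bounded solution sets and $\mu<\alpha/4$, it gives (1.3) with $c=\alpha/4-\mu$. The proof turns a Minty solution $\bar x$ into a standard solution and then uses the quadratic growth of $f_{\bar p}(\bar x,\cdot)$.

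The growth constant $\alpha/4$ has since been raised to $\alpha/2$ by Nam and Sharkansky [10, Theorem 5.1] and by Hadjisavvas and Lara [7, Corollary 9]. Inserting it in the proof of [1] gives $c=\alpha/2-\mu$ for $\mu<\alpha/2$, still under the upper sign property. To our knowledge this is the best form of (1.3) available so far. The constant $\alpha/2$ is optimal [8, Remark 3.2], so that argument cannot go further.

We test both Minty inequalities at a point between the two solutions. Testing along a segment is an old device, which goes back to Minty [9]. The new ingredient is an exact inequality between three values of a strongly quasiconvex function, which we derive from [7, Theorem 4]. It leads to the region
$$\Omega_\alpha:=\Big\{(\mu,\bar\mu)\in\mathbb R_+^2:\ \big(2\min\{\mu,\bar\mu\}-\alpha\big)\max\{\mu,\bar\mu\}^2<\alpha^3\Big\}. \tag{1.4}$$
Keeping the diagonal and strong quasiconvexity assumptions on $f_{\bar p}$, and for nonempty solution sets, we prove the following.

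- The estimate (1.3) holds on $\Omega_\alpha$ with an explicit constant $c$, and with no upper-sign, continuity or monotonicity assumption (Theorem 4.1). In particular, every $\mu$ is allowed when $\bar\mu\le\alpha/2$.
- Over this class of problems, and for $0<\gamma\le1$, neither the region nor the constant can be improved. This remains so if $f_{\bar p}$ is also continuous, is convex in its second argument and has the upper sign property (Theorem 4.5).
- If $\delta>1$ and $\bar\mu<\alpha/2$, the solution does not move at all. If $\delta=1$ and $\bar\mu=0$, then $c=\alpha$ for every $\mu$.

Section 2 fixes the notation. Section 3 proves the three-point inequality and a uniqueness result. Section 4 contains the stability theorem, its optimality, and an extension to perturbed constraints. Section 5 treats quasiconvex programming.

## 2. Preliminaries

Throughout, $X$, $M\ne\{0\}$ and $\Lambda$ are real normed spaces, $\bar B_X$ is the closed unit ball of $X$, and $K\subset X$ is nonempty and convex. We write $s_+=\max\{s,0\}$.

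### 2.1. Solution sets and notations

- $S(f,K)$ is the solution set of $EP(f,K)$, and $S_p:=S(f_p,K)$.
- $M^\mu(f,K)$ is the solution set of $\mu$-$MEP(f,K)$, and $M_p^\mu:=M^\mu(f_p,K)$.
- For nonempty $A,B\subset X$, $haus(A,B):=\max\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\}$.

### 2.2. Generalized convexity, monotonicity and the upper sign property

Let $\alpha>0$. A function $g:K\to\mathbb R$ is *$\alpha$-strongly quasiconvex* [11] if, for all $x,y\in K$ and $t\in[0,1]$,
$$g((1-t)x+ty)\le\max\{g(x),g(y)\}-\alpha t(1-t)\|x-y\|^2.$$
This is the normalization of [1]. The modulus used in [7, 8, 10] equals $2\alpha$. A function $h:[0,1]\to\mathbb R$ is $1$-strongly quasiconvex exactly when
$$h(z)\le\max\{h(u),h(v)\}-(z-u)(v-z),\qquad 0\le u<z<v\le1. \tag{2.1}$$

**Definition 2.1.** We denote by $\mathcal Q_\alpha(K)$ the class of bifunctions $f:K\times K\to\mathbb R$ such that, for every $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is $\alpha$-strongly quasiconvex.

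**Definition 2.2** ([6])**.** Let $\mu\ge0$.

- A bifunction $f$ is *$\mu$-weakly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le\mu\|x-y\|^2$.
- It has the *$\mu$-upper sign property* if, for each $x\in K$ and all $y\in K$ near $x$, with $z_t=(1-t)x+ty$,
$$f(z_t,x)\le\mu\|z_t-x\|^2\ \ \forall t\in]0,1[\quad\Longrightarrow\quad f(x,y)\ge0 .$$

**Remark 2.3.** Suppose that $f$ is continuous, vanishes on the diagonal and is convex in its second argument. Then $f$ has the $\mu$-upper sign property for every $\mu\ge0$ (compare [6, Lemma 4]). Indeed, $0\le(1-t)f(z_t,x)+tf(z_t,y)$, so the premise gives $f(z_t,y)\ge-\mu t\|x-y\|^2$, and we let $t\to0$.

## 3. A three-point inequality and uniqueness

The first lemma is due to Hadjisavvas and Lara. We include their argument for completeness.

**Lemma 3.1** ([7, Theorem 4])**.** *Let $h:[0,1]\to\mathbb R$ be $1$-strongly quasiconvex, and let $v\in]0,1[$ satisfy $h(v)\ge h(0)$. Then $h(1)\ge h(v)+\frac12(1-v^2)$.*

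*Proof.* Let $v\le w<w'\le1$ with $h(w)\ge h(0)$. By (2.1), $h(w)\le\max\{h(0),h(w')\}-w(w'-w)$. The maximum cannot be $h(0)$. Hence $h(w')\ge h(w)+w(w'-w)$, and in particular $h(w')\ge h(0)$. Iterating along a partition of $[v,1]$ and refining the partition gives $h(1)-h(v)\ge\int_v^1w\,dw$. □

For $t\in]0,1[$ and $b\ge0$, put
$$\psi(t,b):=\begin{cases}\dfrac12\Big(t(2-t)-\dfrac{b^2}{(1-t)^2}\Big),& b\le t(1-t),\\[2mm] t\sqrt{(1-t^2-2b)_+},& b\ge t(1-t).\end{cases}$$
Both expressions equal $t(1-t)$ at $b=t(1-t)$. The function $\psi$ is continuous, nonnegative, and nonincreasing in $b$.

**Proposition 3.2.** *Let $h:[0,1]\to\mathbb R$ be $1$-strongly quasiconvex, $t\in]0,1[$ and $a,b\ge0$. Assume that $h(t)=0$, $h(0)\le a$ and $h(1)\le b$. Then $a\ge\psi(t,b)$.*

*Proof.* We first show that
$$a<t(1-t)\quad\Longrightarrow\quad 2b\ge1-t^2-\frac{a^2}{t^2}. \tag{3.1}$$
Put $\ell=t+a/t<1$ and take $v\in]\ell,1[$. By (2.1),
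$$\max\{h(0),h(v)\}\ge t(v-t)>a\ge h(0).$$
Thus $h(v)>a\ge h(0)$, and Lemma 3.1 gives $b\ge a+\frac12(1-v^2)$. Letting $v\downarrow\ell$, we obtain $2b\ge2a+1-\ell^2$, which is (3.1).

If $b<t(1-t)$, apply (3.1) to $s\mapsto h(1-s)$ at the point $1-t$, with $a$ and $b$ exchanged. This gives $2a\ge t(2-t)-b^2/(1-t)^2$, as required.

If $b\ge t(1-t)$, then $\psi(t,b)\le t(1-t)$, so we may assume $a<t(1-t)$. Then (3.1) gives $a^2\ge t^2(1-t^2-2b)$, that is, $a\ge\psi(t,b)$. □

The following functions will provide the cases of equality.

**Lemma 3.3.** *For $\ell\in[0,1]$, the function*
$$E_\ell(z):=\tfrac12(z^2-\ell^2)+\tfrac12\big((\ell-z)_+\big)^2$$
*is convex and $1$-strongly quasiconvex on $[0,1]$. Moreover, for $0\le s\le\ell$,*
$$E_\ell(0)-E_\ell(s)=s(\ell-s),\qquad E_\ell(1)-E_\ell(s)=\tfrac12\big(1-s^2-(\ell-s)^2\big). \tag{3.2}$$

*Proof.* Convexity is clear. We have $E_\ell(z)=z(z-\ell)$ on $[0,\ell]$ and $E_\ell(1)=\frac12(1-\ell^2)$, which gives (3.2).

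Let $0\le u<z<v\le1$. If $v\le\ell$, then (2.1) holds because $E_\ell$ is a monic quadratic on $[u,v]$. If $v>\ell$, then
$$E_\ell(v)-E_\ell(z)\ge\tfrac12(v^2-z^2)-\tfrac12(v-z)^2=z(v-z)\ge(z-u)(v-z),$$
and (2.1) holds again. □

We now define the stability constant. Given $\alpha>0$, $\mu,\bar\mu\ge0$ and $\delta\in[0,2[$, put
$$m:=\frac\mu\alpha,\qquad \nu:=\frac{\bar\mu}\alpha,\qquad t_0:=\frac{\nu}{1+\nu}.$$
Let $\Psi(t):=\psi(t,\nu(1-t)^2)$, extended to $[0,1]$ by continuity. Explicitly,
$$\Psi(t)=\begin{cases}t\sqrt{\big(1-t^2-2\nu(1-t)^2\big)_+},&0\le t\le t_0,\\[1mm] \tfrac12\big(1-(1+\nu^2)(1-t)^2\big),&t_0\le t\le1.\end{cases}$$
Set
$$c=c(\alpha,\mu,\bar\mu,\delta):=\sup_{0<t<1}\frac{\alpha\Psi(t)-\mu t^2}{t^\delta}. \tag{3.3}$$
Since $\Psi\ge0$ and $t^{2-\delta}\to0$ as $t\to0$, we have $c\in[0,+\infty]$.

**Proposition 3.4.** *The constant $c$ has the following properties.*

(1) *$c>0$ if and only if $(\mu,\bar\mu)\in\Omega_\alpha$.*

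(2) *If $\mu<\alpha$, then*
$$c\ge\frac{\alpha^3-(2\mu-\alpha)\bar\mu^2}{2(\alpha^2+\bar\mu^2+2\alpha\mu)}\ge\frac\alpha2-\mu .$$

(3) *$c=+\infty$ if and only if either $\bar\mu<\alpha/2$ and $\delta>1$, or $\bar\mu=\alpha/2$ and $\delta>3/2$.*

(4) *If $\bar\mu=0$ and $\delta\le1$, then, with $0^0=1$,*
$$c=\frac{\alpha}{2-\delta}\Big(\frac{2(1-\delta)\alpha}{(2-\delta)(\alpha+2\mu)}\Big)^{1-\delta}. \tag{3.4}$$
*In particular, $c=\alpha^2/(2\alpha+4\mu)$ for $\delta=0$, and $c=\alpha$ for $\delta=1$.*

*Proof.* (1) Put
$$Q_1(t)=(1+m^2)t^2+2\nu(1-t)^2,\qquad Q_2(t)=2mt^2+(1+\nu^2)(1-t)^2.$$
For $t\in]0,1[$, the inequality $\Psi(t)>mt^2$ is equivalent to $Q_1(t)<1$ when $t\le t_0$, and to $Q_2(t)<1$ when $t\ge t_0$.

For $A,B\ge0$ with $A+B>0$, the polynomial $At^2+B(1-t)^2$ attains its minimum $AB/(A+B)$ at $B/(A+B)$. Hence $Q_1$ and $Q_2$ are minimized at
$$t_1=\frac{2\nu}{1+m^2+2\nu},\qquad t_2=\frac{1+\nu^2}{1+\nu^2+2m},$$
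and
$$Q_1(t_1)<1\iff(2\nu-1)m^2<1,\qquad Q_2(t_2)<1\iff(2m-1)\nu^2<1. \tag{3.5}$$

Suppose that $(\mu,\bar\mu)\in\Omega_\alpha$.

*First case: $m<1$.* Then $(2m-1)\nu^2<1$. This is the definition of $\Omega_\alpha$ if $\nu\ge m$, and it is obvious if $\nu<m$. Moreover, $2m\nu\le1+\nu^2$, which means that $t_2\in[t_0,1]$. By (3.5) and continuity, $Q_2<1$ at some point of $]t_0,1[$.

*Second case: $m\ge1$.* The definition of $\Omega_\alpha$ forces $\nu<1$ and $(2\nu-1)m^2<1$. If $\nu>0$, then $t_1\in]0,t_0]$ because $1+m^2\ge2$, and $Q_1(t_1)<1$. If $\nu=0$, then $t_0=0$ and $Q_2(t)<1$ for small $t>0$.

In both cases $c>0$.

Conversely, suppose that $(\mu,\bar\mu)\notin\Omega_\alpha$. With $s=\min\{m,\nu\}$ and $S=\max\{m,\nu\}$, we have $(2s-1)S^2\ge1$. We claim that also $(2S-1)s^2\ge1$. This is clear if $s\ge1$. Otherwise $\frac12<s<1$, and the identity
$$4s^4-(2s-1)(1+s^2)^2=(1-s)^3(2s^2+s+1)$$
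gives $S\ge(2s-1)^{-1/2}\ge(1+s^2)/(2s^2)$, which is the claim. By (3.5), $Q_1\ge1$ and $Q_2\ge1$ everywhere. Hence $c=0$.

(2) On $[t_0,1]$ we have $\alpha\Psi(t)-\mu t^2=\frac\alpha2(1-Q_2(t))$, and $t_2\in[t_0,1]$ because $m<1$. Since $t^\delta\le1$ and $c\ge0$,
$$c\ge\tfrac\alpha2(1-Q_2(t_2))\ge\tfrac\alpha2(1-Q_2(1)).$$
These are the stated bounds.

(3) Only the behaviour as $t\to0$ matters. If $\nu<\frac12$, then $\Psi(t)/t\to\sqrt{1-2\nu}$. If $\nu=\frac12$, then $\Psi(t)/t^{3/2}\to\sqrt2$. If $\nu>\frac12$, then $\Psi$ vanishes near $0$. The assertion follows, since $\mu t^{2-\delta}$ is bounded.

(4) Here the quotient in (3.3) equals $t^{1-\delta}\big(\alpha-(\frac\alpha2+\mu)t\big)$. On $[0,1]$, this is maximal at $t=\frac{2(1-\delta)\alpha}{(2-\delta)(\alpha+2\mu)}$. □

**Proposition 3.5.** *Let $f\in\mathcal Q_\alpha(K)$, $\bar x\in M^{\bar\mu}(f,K)$ and $\varepsilon\ge0$. Assume that $x\in K\setminus\{\bar x\}$ satisfies*
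$$f(y,x)\le\mu\|y-x\|^2+\varepsilon\|y-x\|^\delta,\quad\forall y\in K\setminus\{x\}. \tag{3.6}$$
*Then $c\,\|x-\bar x\|^{2-\delta}\le\varepsilon$.*

*Proof.* Put $r=\|x-\bar x\|$. Fix $t\in]0,1[$, let $y=(1-t)x+t\bar x$, and define
$$h(s):=\frac{f\big(y,(1-s)x+s\bar x\big)}{\alpha r^2},\qquad s\in[0,1]. \tag{3.7}$$
The function $h$ is $1$-strongly quasiconvex and $h(t)=0$. Since $\|y-x\|=tr$ and $\|y-\bar x\|=(1-t)r$, the assumptions give
$$h(0)\le\frac{\mu t^2+\varepsilon r^{\delta-2}t^\delta}{\alpha},\qquad h(1)\le\nu(1-t)^2.$$
By Proposition 3.2, $\mu t^2+\varepsilon r^{\delta-2}t^\delta\ge\alpha\Psi(t)$. As $t$ is arbitrary, $\varepsilon r^{\delta-2}\ge c$. □

Taking $\varepsilon=0$, and noting that $(\mu,\mu)\in\Omega_\alpha$ exactly when $\mu<\alpha$, we obtain the following.

**Corollary 3.6.** *Let $f\in\mathcal Q_\alpha(K)$ and $(\mu,\bar\mu)\in\Omega_\alpha$. If $M^\mu(f,K)$ and $M^{\bar\mu}(f,K)$ are both nonempty, they are the same singleton. In particular, $M^\mu(f,K)$ has at most one element whenever $\mu<\alpha$.*

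The corresponding statement [1, Lemma 4.5] requires $\mu<\alpha/4$ and the upper sign property.

## 4. Quantitative stability

### 4.1. Perturbation of the bifunction

Fix $\bar p\in M$. We use the following assumption.

$(\mathcal A_1)$ There exist $\theta>0$, $\gamma>0$, $\delta\in[0,2[$ and a neighborhood $N$ of $\bar p$ such that, for all $p\in N$ and all distinct $x,y\in K$,
$$|f_p(x,y)-f_{\bar p}(x,y)|\le\theta\|p-\bar p\|^\gamma\|x-y\|^\delta.$$

In [1], this inequality is required for all pairs $p,p'\in N$ in place of $p,\bar p$. We call that stronger condition the *two-parameter form* of $(\mathcal A_1)$.

**Theorem 4.1.** *Let $\alpha>0$ and $\mu,\bar\mu\ge0$. Assume that $(\mathcal A_1)$ holds and that:*

i) *$f_{\bar p}\in\mathcal Q_\alpha(K)$;*

ii) *$M_{\bar p}^{\bar\mu}$ is nonempty;*

iii) *$(\mu,\bar\mu)\in\Omega_\alpha$.*

*Then, for every $p\in N$ such that $M_p^\mu\neq\emptyset$, the sets $M_p^\mu$ and $M_{\bar p}^{\bar\mu}$ are bounded, and*
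$$haus(M_p^\mu,M_{\bar p}^{\bar\mu})\le\sup_{x\in M_p^\mu,\ \bar x\in M_{\bar p}^{\bar\mu}}\|x-\bar x\|\le\kappa\,\|p-\bar p\|^{\frac{\gamma}{2-\delta}}. \tag{4.1}$$
*Here $\kappa=(\theta/c)^{1/(2-\delta)}$, with $c$ given by (3.3), and $\kappa=0$ if $c=+\infty$.*

*Proof.* By Proposition 3.4(1), $c>0$. Let $x\in M_p^\mu$ and $\bar x\in M_{\bar p}^{\bar\mu}$. By $(\mathcal A_1)$, the point $x$ satisfies (3.6) with $f=f_{\bar p}$ and $\varepsilon=\theta\|p-\bar p\|^\gamma$. Proposition 3.5 shows that either $x=\bar x$ or $c\|x-\bar x\|^{2-\delta}\le\varepsilon$. This proves the second inequality in (4.1). The first inequality and the boundedness follow. □

**Remark 4.2.**

- If $\mu<\alpha/4$, then iii) holds for every $\bar\mu$, and $c\ge\alpha/2-\mu>\alpha/4-\mu$. Thus Theorem 4.1 implies [1, Theorem 4.6] with a smaller constant. The proof depends on $p$ only through the number $\varepsilon$, so it also covers the value $\gamma=0$ allowed in [1].
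- Take $\bar\mu=0$, $\delta=1$ and $\mu=\alpha/5$. The constant of [1] is $20\theta/\alpha$, and the optimal growth inequality reduces it to $10\theta/(3\alpha)$. Theorem 4.1 gives $\theta/\alpha$, and it gives the same value for every $\mu$.
- If $\delta>1$ and $\bar\mu<\alpha/2$, then $M_p^\mu\subset M_{\bar p}^{\bar\mu}$ for all $p\in N$ and all $\mu\ge0$, by Proposition 3.4(3).
- Suppose that $(\mathcal A_1)$ holds in the two-parameter form, that $\mu<\alpha$, and that $f_p\in\mathcal Q_\alpha(K)$ and $M_p^\mu\ne\emptyset$ for all $p\in N$. Any parameter can then serve as the reference one. Hence $M_p^\mu=\{x_p\}$ and $\|x_p-x_{p'}\|\le\kappa\|p-p'\|^{\gamma/(2-\delta)}$ on $N$, where $\kappa$ is computed with $\bar\mu=\mu$. This extends [1, Corollary 4.8] from $\mu<\alpha/4$ to $\mu<\alpha$.

**Example 4.3.** On $K=[0,1]$, let $f(x,y)=y^2-x^2$ for $x>0$, and let $f(0,y)=y^2-y$. Then $f\in\mathcal Q_1(K)$ and $0\in M^0(f,K)$, so Theorem 4.1 applies with $f_{\bar p}=f$, $\bar\mu=0$ and any $\mu$. However, $S(f,K)=\emptyset$, and every upper sign property fails at $0$. No argument passing through standard solutions can treat this problem.

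For standard solutions, the next result raises the threshold of [1, Theorem 4.11] from $\alpha/4$ to $\alpha$.

**Theorem 4.4.** *Assume that $(\mathcal A_1)$ holds and that:*

i) *$f_{\bar p}\in\mathcal Q_\alpha(K)$ and $S_{\bar p}\ne\emptyset$;*

ii) *for some $\mu\in[0,\alpha[$, $f_p$ is $\mu$-weakly pseudomonotone for all $p\in N\setminus\{\bar p\}$.*

*Then $S_{\bar p}$ is a singleton and, for every $p\in N$ with $S_p\ne\emptyset$,*
$$haus(S_p,S_{\bar p})\le\kappa\|p-\bar p\|^{\frac\gamma{2-\delta}},$$
*where $\kappa$ is the constant of Theorem 4.1 for $\bar\mu=\mu$.*

*Proof.* By ii), $S_p\subset M_p^\mu$ for $p\in N\setminus\{\bar p\}$. Let $\bar x\in S_{\bar p}$ and $y\in K\setminus\{\bar x\}$. From
$$0\le f_{\bar p}\big(\bar x,\tfrac12(\bar x+y)\big)\le\max\{0,f_{\bar p}(\bar x,y)\}-\tfrac\alpha4\|y-\bar x\|^2$$
we get $f_{\bar p}(\bar x,y)>0$. For $p\ne\bar p$ close to $\bar p$, it follows that $f_p(\bar x,y)>0$, and hence $f_p(y,\bar x)\le\mu\|y-\bar x\|^2$. Letting $p\to\bar p$ shows that $\bar x\in M_{\bar p}^\mu$. Corollary 3.6 and Theorem 4.1 now give the conclusion. □

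### 4.2. Optimality of the region and of the constant

Fix $\alpha,\theta>0$, $\mu,\bar\mu\ge0$, $\delta\in[0,2[$ and $\gamma\in]0,1]$. Take $X=M=N=\mathbb R$ and $\bar p=0$. We call a family $\{f_p\}$ on a compact interval $K$ *admissible* if:

- $(\mathcal A_1)$ holds in the two-parameter form, and $M_0^{\bar\mu}\neq\emptyset$;
- $f_0$ belongs to $\mathcal Q_\alpha(K)$, is continuous, and is convex in its second argument.

By Remark 2.3, $f_0$ then has the $\bar\mu$-upper sign property.

**Theorem 4.5.** *The following assertions hold.*

(1) *If $(\mu,\bar\mu)\notin\Omega_\alpha$, there is an admissible family such that $M_p^\mu\ne\emptyset$ and $haus(M_p^\mu,M_0^{\bar\mu})=1$ for all $p\ne0$.*

(2) *If $(\mu,\bar\mu)\in\Omega_\alpha$ and $c<+\infty$, then for every $q\ne0$ there is an admissible family such that $M_q^\mu\neq\emptyset$ and*
$$haus(M_q^\mu,M_0^{\bar\mu})=\kappa|q|^{\frac\gamma{2-\delta}}.$$
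*If $\mu\ge\bar\mu$, this family also satisfies $M_p^\mu\neq\emptyset$ for all $p$.*

*Proof.* **Construction.** Put
$$\ell(s)=s+\sqrt{\big(1-s^2-2\nu(1-s)^2\big)_+},\qquad k(s)=(1+\nu)(1-s).$$
If $0\le s\le t_0$, then $\nu(1-s)\ge s$. The radicand is then at most $(1-s)^2$, so $\ell(s)\in[s,1]$. If $t_0\le s\le1$, then $k(s)\in[1-s,1]$. On $[0,1]^2$, define
$$F(s,z):=\begin{cases}E_{\ell(s)}(z)-E_{\ell(s)}(s),&s\le t_0,\\ E_{k(s)}(1-z)-E_{k(s)}(1-s),&s\ge t_0.\end{cases}$$
The two formulas agree at $s=t_0$, because $\ell(t_0)=k(t_0)=1$ and $E_1(z)=E_1(1-z)$. Hence $F$ is continuous. By Lemma 3.3, $F$ belongs to $\mathcal Q_1([0,1])$ and is convex in $z$. By (3.2),
$$F(s,0)=\Psi(s),\qquad F(s,1)\le\nu(1-s)^2,\qquad s\in[0,1], \tag{4.2}$$
with equality in the second relation when $s\ge t_0$.

For $r>0$, let $K=[0,r]$ and $f_0(y,z):=\alpha r^2F(y/r,z/r)$. Then $f_0\in\mathcal Q_\alpha(K)$, and $r\in M_0^{\bar\mu}$ by (4.2).

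**Proof of (1).** *First case: $\min\{\mu,\bar\mu\}<\alpha$.* Take $r=1$ and $f_p=f_0$ for all $p$. Since $c=0$, we have $\alpha\Psi(s)\le\mu s^2$ on $[0,1]$. Thus $0\in M_0^\mu$, while $1\in M_0^{\bar\mu}$. By Corollary 3.6, one of these two subsets of $[0,1]$ is a singleton. Their Hausdorff distance is therefore $1$.

*Second case: $\min\{\mu,\bar\mu\}\ge\alpha$.* On $K=[0,1]$, use instead the family
$$f_p(y,z)=\alpha(z-y)^2+\theta|p|^\gamma\operatorname{sign}(z-y)\,|z-y|^\delta,\qquad \operatorname{sign}0=0.$$
It is admissible, since $\big||p|^\gamma-|p'|^\gamma\big|\le|p-p'|^\gamma$ and $M_0^{\bar\mu}=[0,1]$. Let $p\ne0$. Then $0\in M_p^\mu$. If $z>0$, then $f_p(y,z)>\mu(z-y)^2$ for $y$ slightly smaller than $z$, because $\delta<2$. Hence $M_p^\mu=\{0\}$, and the distance is again $1$.

**Proof of (2).** Choose $r$ such that $c\,r^{2-\delta}=\theta|q|^\gamma$, that is, $r=\kappa|q|^{\gamma/(2-\delta)}$. With $f_0$ as in the construction, put
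$$f_p(y,z):=\begin{cases}f_0(y,0)-\theta|p|^\gamma y^\delta,&z=0<y,\\ f_0(y,z),&\text{otherwise.}\end{cases}$$
This family is admissible. For $t\in]0,1]$, (4.2) and (3.3) give
$$f_q(tr,0)=r^2\big(\alpha\Psi(t)-c\,t^\delta\big)\le\mu(tr)^2,$$
so $0\in M_q^\mu$.

If $\mu\ge\bar\mu$, then $\bar\mu<\alpha$, and $M_0^{\bar\mu}=\{r\}$ by Corollary 3.6. The Hausdorff distance is therefore $r$. Moreover, $r\in M_p^\mu$ for every $p$.

If $\mu<\bar\mu$, then $r\notin M_0^\mu$, by the equality case of (4.2). Corollary 3.6 then forces $M_0^\mu=\emptyset$. Since $f_q(\cdot,z)=f_0(\cdot,z)$ for $z\ne0$, we get $M_q^\mu=\{0\}$. As $r\in M_0^{\bar\mu}$, the Hausdorff distance is again $r$. □

**Remark 4.6.** In part (2) the family depends on $q$, and for $\mu<\bar\mu$ its sets $M_p^\mu$ may be empty when $p$ is near $\bar p$. The latter cannot be avoided in general. In the setting of Theorem 4.1, suppose that $\mu<\bar\mu$, that each $f_{\bar p}(y,\cdot)$ is lower semicontinuous, and that $x_n\in M_{p_n}^\mu$ for some $p_n\to\bar p$. By (4.1), $x_n$ converges to every $\bar x\in M_{\bar p}^{\bar\mu}$. Passing to the limit in (3.6) gives $\bar x\in M_{\bar p}^\mu$. One can then apply Theorem 4.1 with $\bar\mu$ replaced by $\mu$, and that case is sharp with nonempty solution sets for all $p$.

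### 4.3. Simultaneous perturbation of the feasible set

Let $D\subset X$ be bounded and convex, and let the bifunctions $f_p$ be defined on $D\times D$. Let $K_\lambda\subset D$ be nonempty and convex for $\lambda$ in a neighborhood $\bar\Lambda$ of $\bar\lambda\in\Lambda$. We use two more assumptions.

$(\mathcal A_2)$ There exist $L,\xi>0$ such that, with $d_\lambda:=L\|\lambda-\bar\lambda\|^\xi$,
$$K_\lambda\subset K_{\bar\lambda}+d_\lambda\bar B_X\quad\text{and}\quad K_{\bar\lambda}\subset K_\lambda+d_\lambda\bar B_X,\qquad\forall\lambda\in\bar\Lambda.$$

$(\mathcal A_3)$ There exist $R>0$ and $\beta\in]0,1]$ such that $|f_{\bar p}(y,x)-f_{\bar p}(y',x)|\le R\|y-y'\|^\beta$ for all $x,y,y'\in D$.

**Theorem 4.7.** *Assume that:*

i) *$(\mathcal A_1)$ holds on $D$, and $(\mathcal A_2)$ and $(\mathcal A_3)$ hold;*

ii) *$f_{\bar p}\in\mathcal Q_\alpha(D)$;*

iii) *$(\mu,\bar\mu)\in\Omega_\alpha$.*

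*Then there exists $C$, depending only on $\alpha,\mu,\bar\mu,\delta$ and $R$, such that for all $p\in N$, $\lambda\in\bar\Lambda$, $x\in M^\mu(f_p,K_\lambda)$ and $\bar x\in M^{\bar\mu}(f_{\bar p},K_{\bar\lambda})$,*
$$\|x-\bar x\|\le C\max\Big\{\big(\theta\|p-\bar p\|^\gamma\big)^{\frac1{2-\delta}},\ d_\lambda^{\beta/2},\ d_\lambda\Big\}. \tag{4.3}$$

*Proof.* By Proposition 3.4(1) and the continuity of $\psi$, there exist $t\in]0,1[$ and $\sigma>0$, depending only on $m$ and $\nu$, such that
$$\psi\big(t,\nu(1-t)^2+\sigma\big)>mt^2+\sigma. \tag{4.4}$$
Write $f=f_{\bar p}$, $\varepsilon=\theta\|p-\bar p\|^\gamma$, $d=d_\lambda$ and $r=\|x-\bar x\|$. Taking $C\ge1$, we may assume $r>d$.

Choose $u\in K_\lambda$ and $v\in K_{\bar\lambda}$ with $\|u-\bar x\|\le d$ and $\|v-x\|\le d$. Put
$$y=(1-t)x+t\bar x,\qquad y_1=(1-t)x+tu\in K_\lambda,\qquad y_2=(1-t)v+t\bar x\in K_{\bar\lambda}.$$
Then $\|y-y_i\|\le d$ for $i=1,2$, and
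$$0<\|y_1-x\|\le t(r+d),\qquad \|y_2-\bar x\|\le(1-t)(r+d).$$
Also $(r+d)^2\le r^2+3rd$ and $(r+d)^\delta\le4r^\delta$. The Minty inequalities at $y_1$ and $y_2$, together with $(\mathcal A_1)$ and $(\mathcal A_3)$, give
$$f(y,x)\le\mu t^2r^2+\Delta,\qquad f(y,\bar x)\le\bar\mu(1-t)^2r^2+\Delta,$$
where
$$\Delta=3\max\{\mu,\bar\mu\}\,rd+4\varepsilon r^\delta+Rd^\beta.$$

If $\Delta\le\alpha\sigma r^2$, then Proposition 3.2, applied to the function (3.7), contradicts (4.4). Hence one of the three terms of $\Delta$ exceeds $\alpha\sigma r^2/3$. Therefore
$$r\le\max\Big\{\frac{9\max\{\mu,\bar\mu\}}{\alpha\sigma}\,d,\ \Big(\frac{12\varepsilon}{\alpha\sigma}\Big)^{\frac1{2-\delta}},\ \Big(\frac{3R}{\alpha\sigma}\Big)^{\frac12}d^{\beta/2}\Big\},$$
which proves (4.3). □

**Remark 4.8.** Theorem 4.7 complements [1, Theorem 4.13], which treats standard solutions of a fixed quasimonotone bifunction that is Lipschitz in its second argument. Here the bifunction and the set move together and no monotonicity is needed, but the Hölder condition bears on the first argument. We do not claim that $C$ is optimal.

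## 5. Application to parametric quasiconvex programming

Let $g_p:K\to\mathbb R$ for $p\in M$. A point $x\in K$ is a *weak $\mu$-minimizer* of $g_p$ if
$$g_p(x)\le g_p(y)+\mu\|y-x\|^2,\quad\forall y\in K.$$
This is the global form of [1, Definition 5.2]. For $\mu>0$, these points are the fixed points of the proximal map of $g_p$ with step $1/(2\mu)$.

**Theorem 5.1.** *Let $\theta,\gamma>0$ and $\delta\in[0,1]$, and let $N$ be a neighborhood of $\bar p$. Assume that:*

i) *$g_{\bar p}$ is $\alpha$-strongly quasiconvex and has a minimizer $\bar x$ on $K$;*

ii) *for all $p\in N$ and all distinct $x,y\in K$,*
$$\big|(g_p-g_{\bar p})(y)-(g_p-g_{\bar p})(x)\big|\le\theta\|p-\bar p\|^\gamma\|x-y\|^\delta.$$

*Then, for every $\mu\ge0$ and $p\in N$, each weak $\mu$-minimizer $x$ of $g_p$ satisfies*
$$\|x-\bar x\|\le\Big(\frac{\theta\|p-\bar p\|^\gamma}{c}\Big)^{\frac1{2-\delta}}, \tag{5.1}$$
*with $c$ given by (3.4). Moreover, for each $\mu\geq0$, there is a single family on $[0,1]$ for which equality is attained at every $p$ near $\bar p$.*

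*Proof.* Put $f_p(x,y)=g_p(y)-g_p(x)$. Then $f_{\bar p}\in\mathcal Q_\alpha(K)$, $(\mathcal A_1)$ holds, $\bar x\in M_{\bar p}^0$, and $M_p^\mu$ is the set of weak $\mu$-minimizers of $g_p$. Since $(\mu,0)\in\Omega_\alpha$, Theorem 4.1 gives (5.1).

For the last assertion, take $K=[0,1]$ and $g_{\bar p}(y)=\alpha y^2/2$. This function equals $\alpha E_0$, so i) holds with $\bar x=0$. For $p$ with $0<\varepsilon:=\theta\|p-\bar p\|^\gamma\le c$, put $r=(\varepsilon/c)^{1/(2-\delta)}$ and define
$$g_p(r)=g_{\bar p}(r),\qquad g_p(y)=g_{\bar p}(y)+\varepsilon|y-r|^\delta\quad\text{for }y\ne r.$$
Condition ii) holds because $\delta\le1$. For $y>r$ we have $g_p(r)\le g_p(y)$. For $y=(1-t)r$ with $t\in]0,1]$, the definition (3.3) with $\nu=0$ gives
$$g_p(r)-g_p(y)=r^2\big(\alpha(t-\tfrac12t^2)-c\,t^\delta\big)\le\mu(r-y)^2.$$
Hence $r$ is a weak $\mu$-minimizer of $g_p$, and (5.1) is an equality at $x=r$. □

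**Remark 5.2.**

- If $\sup_K|g_p-g_{\bar p}|\le\vartheta\|p-\bar p\|^\gamma$, then ii) holds with $\delta=0$ and $\theta=2\vartheta$. In this case (5.1) reads
$$\|x-\bar x\|\le\frac2\alpha\sqrt{(\alpha+2\mu)\vartheta}\;\|p-\bar p\|^{\gamma/2}.$$
Unlike [1, Theorem 5.9], this requires no generalized convexity of the perturbed functions and no upper bound on $\mu$. The case $\mu=0$ also follows from [7, Corollary 9].
- For $\delta=1$, the constant $1/\alpha$ in (5.1) is the same as in the error bound of [8, Corollary 4.2], which is stated in terms of Clarke subgradients of locally Lipschitz functions.
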